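\documentclass[11pt]{article}
\usepackage[a4paper,margin=25mm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,dsfont,enumerate}
\usepackage{algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\VaR}{VaR}
\DeclareMathOperator{\ES}{ES}
\DeclareMathOperator{\Cost}{Cost}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\oo}{o}
\DeclareMathOperator{\OO}{O}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}[1]{\mathds{1}_{\{#1\}}}
\newcommand{\eps}{\varepsilon}
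\newcommand{\step}[1]{\par\medskip\noindent\textbf{\emph{#1}}\ }

\title{The Complexity of Infinitely Nested Value-at-Risk\\ and Expected Shortfall Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{center}
\begin{minipage}{.85\linewidth}
\small
{\bf Abstract.}
We study the Monte Carlo computation of a recursive risk measure over an infinite horizon. The value at each date is a discounted mixture of the conditional mean, value-at-risk (VaR) and expected shortfall (ES) of the next cash flow plus the next value. The state space is arbitrary and the model is accessed through a simulator. For every discount factor, we reach an accuracy $\eps$ at a cost $\eps^{-2+\oo(1)}$, provided the one-period losses have bounded equicontinuous densities that stay away from zero at the VaR. For $s$-H\"older densities, we prove by matching upper and lower bounds that the best worst-case cost over all algorithms is
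\[
\eps^{-2}\exp\Big(\big(1+\oo(1)\big)\frac{(\ln|\ln\eps|)^2}{\ln(1+s)}\Big).
\]
Without a common modulus of continuity, the exponent of $\eps^{-1}$ must exceed $2$. When the recursion involves only the mean and the ES, we construct an unbiased estimator that attains the canonical cost $\eps^{-2}$.
\end{minipage}
\end{center}

\section{Introduction}

Risk measures are often applied to quantities that are themselves risk measures. In the cost-of-capital valuation of an insurance liability, the capital required for a year is the value-at-risk (VaR) of that year's cash flow plus the year-end value of the liability, and this value includes the cost of all later capital; see M\"ohr~\cite{Mohr} and Engsner et al.~\cite{ELL}. Recursions of the same kind define the time-consistent VaR of Cheridito and Stadje~\cite{CS} and the dynamic quantile preferences of de Castro and Galvao~\cite{dCG}. With the expected shortfall (ES) in place of the VaR, one obtains a Markov risk measure in the sense of Ruszczy\'nski~\cite{Rus}. When such a quantity is computed by simulation, every period adds a layer of nesting.

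A single layer is by now well understood. For the VaR and ES of a conditional expectation and an accuracy $\eps$, Cr\'epey et al.~\cite{CFL} obtain by multilevel stochastic approximation the complexities $\eps^{-5/2}$ (at best) and $\eps^{-2}|\ln\eps|^2$. They ask whether the gap with the cost $\eps^{-2}$ of a non-nested VaR can be closed. Building on the adaptive inner sampling of Broadie et al.~\cite{BDM}, Giles and Haji-Ali~\cite{GH} and Haji-Ali et al.~\cite{HST}, Cr\'epey et al.~\cite{CFLS} reduce the VaR complexity to $\eps^{-2}|\ln\eps|^{5/2}$. For the ES, the cost $\eps^{-2}$ is reached in~\cite{GH} and by Liang et al.~\cite{LLSZ}.

Less is known about many layers. Giles et al.~\cite{GHS} treat the nested expectations behind a credit valuation adjustment. For a fixed number $T$ of conditional expectations joined by nonlinear maps, the cost is $\OO(\eps^{-2})$ if the maps are smooth and $\OO(\eps^{-2}|\ln\eps|^{2T-2})$ if they are Lipschitz; see Syed and Wang~\cite{SW} and \c{S}en et al.~\cite{SHK}. These results do not cover quantiles. Moreover, fixed-depth bounds say little about an infinite horizon, which must be truncated at a depth of the order $|\ln\eps|$. A constant factor lost per layer then changes the exponent of $\eps$, and a logarithm lost per layer makes the cost superpolynomial. The scenario trees of Kearns et al.~\cite{KMN} cost $\eps^{-\OO(|\ln\eps|)}$. Grill et al.~\cite{Grill} reach $\eps^{-4+\oo(1)}$ for entropy-regularised Bellman equations (see also Dam~\cite{Dam}), but there the nonlinearity is a known smooth function. We know of no polynomial bound for the infinitely nested VaR on a general state space.

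\medskip
This paper determines the complexity of that problem. For every discount factor $\beta\in(0,1)$, we prove the following.
\begin{enumerate}[\rm(a)]
\item If the one-period loss densities are bounded, equicontinuous and bounded below at the VaR, the cost is $\eps^{-2+\oo(1)}$ (Theorem~\ref{thm:upper}). No regularity with respect to the state is needed.
\item If they are $s$-H\"older, the optimal cost is $\eps^{-2}|\ln\eps|^{(1+\oo(1))\log_{1+s}|\ln\eps|}$ (Theorem~\ref{thm:main}). The gap with non-nested simulation is thus smaller than every power of $\eps^{-1}$ and, for every algorithm, larger than every power of $|\ln\eps|$.
\item If they are only bounded above, and bounded below near the VaR, every algorithm has a cost of the order at least $\eps^{-2-\beta/12}$ (Theorem~\ref{thm:main}).
\item If the recursion in (a) has no VaR term, the cost is $\OO(\eps^{-2})$ (Theorem~\ref{thm:es}).
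\end{enumerate}

Our scheme proceeds by induction on the accuracy instead of the depth. Given estimators with up to $J$ correct binary digits, it linearises the whole recursion and integrates the residual along one path of the chain, conditioned at each VaR step to land near the VaR. This yields almost $(1+s)J$ digits and multiplies the product of cost and squared accuracy by a factor of the order $J^2$. The lower bound shows that each of these factors has to be paid.

Several ingredients come from earlier work. Linearising around a coarse estimate and following a single transition is the idea of~\cite{Grill}, and correcting by simulated residuals goes back to Halton~\cite{Halton}. We use the multilevel decomposition of Giles~\cite{Giles}, a refinement rule in the style of~\cite{GH,HST}, Taylor products of independent copies as in Blanchet et al.~\cite{BCG}, and the randomised levels of Rhee and Glynn~\cite{RG}. That the derivative of a quantile is an expectation conditional on the quantile is classical; see Hong~\cite{Hong}. Our hard instances are broadcasting processes on trees, as studied by Evans et al.~\cite{EKPS}. Reducing interleaved sampling to single streams is due to Lee and Valiant~\cite{LV}. Signed perturbations spread over many scales are used for one convex layer by Nguyen~\cite{Nguyen}, who credits them to Dewasurendra.

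\medskip
Section~\ref{sec:setup} sets up the problem. Section~\ref{sec:scheme} constructs and analyses the scheme, Sect.~\ref{sec:lower} proves the lower bounds and Sect.~\ref{sec:es} deals with the ES. Appendices~\ref{app:tree}--\ref{app:es} contain the longer proofs.

\section{Baseline setup}
\label{sec:setup}

\subsection{Recursive value-at-risk and expected shortfall}

Fix $\alpha,\beta\in(0,1)$ and put $\bar\alpha:=\alpha\wedge(1-\alpha)$. For an integrable loss $X$, let
\[
\VaR_\alpha(X):=\inf\{\theta:\PP[X\le\theta]\ge\alpha\},\qquad
\ES_\alpha(X):=\min_{\theta\in\R}V(\theta),\qquad
V(\theta):=\theta+\frac{\E[(X-\theta)^+]}{1-\alpha}.
\]
The minimum is attained at the VaR; see Rockafellar and Uryasev~\cite{RU}. The mean, the VaR and the ES are monotone and commute with the addition of constants. Hence they are $1$-Lipschitz for the supremum norm. Their absolute values are at most $\E[|X|]/\bar\alpha$.

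A \emph{model} consists of a measurable state space $E$, a Markov kernel that assigns to each $y\in E$ the law of a pair $(R_y,Y_y)\in\R\times E$, and measurable weights $w_0,w_1,w_2\ge0$ on $E$ with $w_0+w_1+w_2\le\beta$. Here $R_y$ is the cash flow over one period and $Y_y$ is the next state. The quantity of interest is the solution $U$ of
\begin{equation}\label{eq:U}
U(y)=w_0(y)\E[X_y]+w_1(y)\VaR_\alpha(X_y)+w_2(y)\ES_\alpha(X_y),\qquad X_y:=R_y+U(Y_y).
\end{equation}
If $\sup_y\E[|R_y|]\le\mu_1$, the right-hand side is a $\beta$-contraction on bounded measurable functions, so that \eqref{eq:U} has a unique bounded solution. On $E_\star:=\{w_1+w_2>0\}$, we write $\xi(y):=\VaR_\alpha(X_y)$ and $\chi(y):=\ES_\alpha(X_y)$. Elsewhere we set $\xi=\chi=0$. Both $|U|$ and $|\xi|$ are bounded by $B:=\mu_1/(\bar\alpha(1-\beta))$.

Fix finite constants $M$ and $(\mu_p)_{p\ge1}$, and a concave nondecreasing function $\omega:\R_+\to\R_+$ with $\omega(0+)=0$.

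\begin{assumption}\label{asp}
\begin{enumerate}[\rm(i)]
\item For all $y\in E$ and $p\ge1$, $\|R_y\|_p\le\mu_p$.
\item For all $y\in E_\star$, the loss $X_y$ has a density $f_y\le M$ with $f_y(\xi(y))\ge1/M$.
\item For all $y\in E_\star$ and $z,z'\in\R$, $|f_y(z)-f_y(z')|\le\omega(|z-z'|)$.
\end{enumerate}
\end{assumption}

We denote by $\mathcal M_\omega$ the class of models satisfying Assumption~\ref{asp}. For $s\in(0,1]$, $\mathcal M_s$ stands for this class with $\omega(t)=Mt^s$. Finally, $\mathcal M_0$ is the class obtained on replacing (iii) by the condition $f_y\ge1/M$ on $[\xi(y)-1/M,\xi(y)+1/M]$.

\begin{remark}
The weights $(0,\beta,0)$ and $(0,0,\beta)$ give the recursive VaR and ES. The weights $\frac{\beta}{1+c}(1,c,0)$ give a cost-of-capital valuation at the rate $c$. Finite horizons are covered by including time in the state, and our upper bounds are then uniform in the horizon. Up to scaling, the problem of~\cite{CFL} consists of one VaR or ES step followed by one mean step.

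The case $s=1$ is the analogue of the density conditions of~\cite{CFL}, imposed here on the exact losses only. Given (i), it holds for a suitable $M$ if, for instance, the cash flows contain an independent Gaussian term of fixed positive variance.
\end{remark}

\subsection{Simulation cost}

An \emph{algorithm} receives a state $y$. It knows the state space, the weights and the constants of the class, but not the kernel. It may call a simulator at $y$ or at any state returned earlier, and a call at $y'$ returns an independent copy of $(R_{y'},Y_{y'})$. The calls, the stopping rule and the output may depend in any measurable way on the past and on auxiliary randomness. The \emph{cost} is the expected number of calls. We let $\Cost_\omega(\eps)$ be the infimum of the worst-case cost over the algorithms whose output is within $\eps$ of $U(y)$ in $L^2(\PP)$ for every model in $\mathcal M_\omega$ and every $y$. We define $\Cost_s(\eps)$, $s\in[0,1]$, likewise.

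Let $\delta_j:=2^{-j}$, and let $\mathcal C_j$ be the same infimum for the task of estimating both $U(y)$ and $\xi(y)$ to the accuracy $\delta_j$ on $\mathcal M_\omega$. We work with the nondecreasing sequence
\[
W_J:=1\vee\max_{0\le j\le J}\delta_j^2\,\mathcal C_j .
\]
Note that $\Cost_\omega(\eps)\le4\eps^{-2}W_{\lceil\log_2(1/\eps)\rceil}$ for $\eps\in(0,1)$. A plain scenario tree starts the induction.

\begin{lemma}\label{lem:tree}
$W_J$ is finite for every $J$.
\end{lemma}
\begin{proof}
This is proved in Appendix~\ref{app:tree}.
\end{proof}

\section{Multilevel defect correction}
\label{sec:scheme}

Fix integers $m\ge2$ and $J\ge1$ and a bandwidth $b\in[\delta_J,1]$. For $0\le\ell\le J$, put
\[
\delta:=\delta_J,\quad r:=\frac\delta b,\quad S_J:=\sum_{j=0}^J\sqrt{W_j},\quad \Lambda:=\frac{S_J^2}{\delta^2},\quad n_\ell:=\frac{S_J}{\sqrt{W_\ell}}\frac{\delta_\ell^2}{\delta^2}\ge1,\quad v_\ell:=\delta_\ell\vee b.
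\]
The sample sizes $n_\ell$ are chosen so that
\begin{equation}\label{eq:alloc}
\sum_{\ell=0}^J\frac{\delta_\ell^2}{n_\ell}=\delta^2,\qquad\sum_{\ell=0}^Jn_\ell\frac{W_\ell}{\delta_\ell^2}=\Lambda.
\end{equation}
For $A\ge1$, an \emph{$(A,\eta)$-estimator} is an algorithm $(\widehat U,\widehat\xi)$ that estimates $(U,\xi)$, for every model in $\mathcal M_\omega$ and at every state, with $L^2$-errors at most $A\delta$, biases at most $\eta$ in absolute value and a cost at most $A\Lambda$. We may always assume $\eta\le A\delta$. Starting from such an estimator, we build a new one with a much smaller bias. Each use of an estimator below is a new independent run.

\paragraph{Coarse estimators.}
Take an algorithm of accuracy $\delta_j$ and cost at most $2W_j\delta_j^{-2}$, and let $(U^j(y),\xi^j(y))$ be the componentwise median of $2m+1$ runs. A median errs by more than $z\delta_j$ only if $m+1$ runs do. By Chebyshev's inequality,
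\begin{equation}\label{eq:tail}
\PP[|U^j(y)-U(y)|>z\delta_j]\vee\PP[|\xi^j(y)-\xi(y)|>z\delta_j]\le2^{2m+1}z^{-2m-2},\qquad z>0.
\end{equation}
A \emph{scenario} at $y$ is the output $(R,Y)$ of one call. Its exact loss $X=R+U(Y)$ is not observed. Its approximations $X^j:=R+U^j(Y)$ are computed only when needed. If $H$ is a quantity computed from a scenario, $\langle H\rangle_n$ denotes its average over $\lceil n\rceil$ new scenarios at $y$. In telescopic sums, terms of index $-1$ are zero.

\paragraph{Adaptive refinement.}
Given a threshold $\theta\in\R$ and $\ell\le J$, we refine a scenario until it is clearly on one side of $\theta$. That is, we set
\[
t_{j,\ell}:=4v_\ell\,2^{\frac32(\ell-j)},\qquad\nu_\ell:=\ell\wedge\inf\{0\le j<\ell:|X^j-\theta|>t_{j,\ell}\},\qquad\widehat X^\ell:=X^{\nu_\ell}.
\]

\paragraph{Smoothed distribution function.}
Let $k$ be a smooth even probability density supported in $[-1,1]$ with $k\le1$, and let $g$ be its distribution function. Put $G_\ell:=g((\theta-\widehat X^\ell)/b)$ and
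\[
\Gamma:=\sum_{i=1}^{m-1}\frac1{i!}\,g^{(i)}\Big(\frac{\theta-\widehat X^J}b\Big)\prod_{n=1}^i\frac{\widehat X^J-R-\widehat U_n(Y)}b .
\]
The independent runs $\widehat U_1(Y),\dots,\widehat U_{m-1}(Y)$ are made only if $|\widehat X^J-\theta|<b$, since otherwise $\Gamma=0$. Define
\[
\widehat F(\theta):=\sum_{\ell=0}^J\langle G_\ell-G_{\ell-1}\rangle_{n_\ell/v_\ell}+\langle\Gamma\rangle_{1/b}.
\]

\paragraph{Transition samplers.}
Each of the following three samplers returns a state, whose law we denote by $Q_i(y,\cdot)$. The last two are used only for $y\in E_\star$.
\begin{enumerate}
\item[0.] Draw a scenario and return $Y$.
\item[1.] Draw $\theta=\xi^J(y)$ once. Draw scenarios and accept each with probability $k((\theta-\widehat X^J)/b)$. Stop at the first acceptance, or after $1/\delta$ scenarios, and return the last $Y$. Let $\tau$ be the number of scenarios drawn.
\item[2.] Draw a scenario and a new $\xi^J(y)$ until $X^J>\xi^J(y)$, and return the last $Y$.
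\end{enumerate}

\paragraph{One-period estimators.}
With $\theta=\widehat\xi(y)$, and with $\tau$ taken from an independent run of sampler~1, let
\begin{align*}
T_0(y)&:=\sum_{\ell=0}^J\langle X^\ell-X^{\ell-1}\rangle_{n_\ell}+\langle R+\widehat U(Y)-X^J\rangle_1,\\
T_1(y)&:=\theta-b\tau\big(\widehat F(\theta)-\alpha\big),\\
T_2(y)&:=\theta+\frac1{1-\alpha}\Big(\sum_{\ell=0}^J\big\langle(X^\ell-\theta)^+-(X^{\ell-1}-\theta)^+\big\rangle_{n_\ell}+\big\langle\ind{X^J>\theta}(R+\widehat U(Y)-X^J)\big\rangle_1\Big).
\end{align*}
Off $E_\star$, we set $T_1=T_2=0$. The estimator $T_1$ is one Robbins--Monro step, and its random gain $b\tau$ estimates the inverse of the density at the VaR. Algorithm~\ref{alg} adds up the resulting residuals of \eqref{eq:U} along a path.

\begin{algorithm}[H]
\caption{One correction sweep}\label{alg}
\begin{algorithmic}[1]
\Require A state $y$ and an $(A,\eta)$-estimator $(\widehat U,\widehat\xi)$.
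\Function{Path}{$z$}
\State $\Sigma\gets0$
\Loop
\State $\Sigma\gets\Sigma+\sum_{i=0}^2w_i(z)T_i(z)-\widehat U(z)$
\State Choose $i$ with probability $w_i(z)$; with the remaining probability, \Return $\Sigma$
\State $z\gets$ output of a new run of sampler $i$ at $z$
\EndLoop
\EndFunction
\State $\widehat U'\gets\widehat U(y)+\textsc{Path}(y)$ and $\widehat\xi'\gets0$
\If{$y\in E_\star$}
\State Draw $y'$ from sampler 1 at $y$ and set $\widehat\xi'\gets T_1(y)+\textsc{Path}(y')$
\EndIf
\State \Return $(\widehat U',\widehat\xi')$
\end{algorithmic}
\end{algorithm}

\subsection{Convergence analysis}

In this subsection and in Appendices~\ref{app:refine} and~\ref{app:one}, the constants $c$, $C$ and those implied by $\OO(\cdot)$ depend only on the class, the function $k$, $m$ and $A$. In particular, they do not depend on the model, $y$, $\theta$, $J$, $b$ or $\eta$.

\begin{lemma}\label{lem:refine}
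Let $y\in E_\star$, $\theta\in\R$ and $0\le\ell\le J$.
\begin{enumerate}[\rm(i)]
\item Drawing a scenario and computing $\widehat X^\ell$ costs at most $Cv_\ell W_\ell\delta_\ell^{-2}$.
\item Let $\mathcal B_\ell$ be the event that $\nu_\ell<\ell$ and the segment joining $X$ to $\widehat X^\ell$ meets $[\theta-2b,\theta+2b]$. Then $\PP[\mathcal B_\ell]\le C\delta_\ell(\delta_\ell/v_\ell)^{2m}$.
\item For $\psi\in\{g,k\}$ and $p\in\{1,2\}$,
\[
\E\Big[\Big|\psi\Big(\frac{\theta-\widehat X^\ell}b\Big)-\psi\Big(\frac{\theta-X}b\Big)\Big|^p\Big]\le C\delta_\ell^p\,v_\ell^{1-p}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
This is proved in Appendix~\ref{app:refine}.
\end{proof}

Let $e(y):=U(y)-\E[\widehat U(y)]$, so that $|e|\le\eta$, and set
\begin{equation}\label{eq:eta}
\eta':=r\eta+b\,\omega(b)+b\,r^m+\delta^2.
\end{equation}
The next result says that, up to $\OO(\eta')$, the bias of each $T_i$ is an average of $-e$ under a probability kernel that we can simulate. Write $(\zeta_0,\zeta_1,\zeta_2)(y):=(\E[X_y],\xi(y),\chi(y))$.

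\begin{proposition}\label{prop:one}
There is $c\in(0,1)$ such that the following holds whenever
\begin{equation}\label{eq:small}
b\vee r\le c\qquad\text{and}\qquad\omega(b)\le r.
\end{equation}
For $i=0$ and $y\in E$, and for $i\in\{1,2\}$ and $y\in E_\star$, sampler $i$ and $T_i(y)$ cost $\OO(\Lambda)$, and
\[
\|T_i(y)-\zeta_i(y)\|_2=\OO(\delta),\qquad\E[T_i(y)]=\zeta_i(y)-Q_ie(y)+\OO(\eta').
\]
\end{proposition}
\begin{proof}
This is proved in Appendix~\ref{app:one}.
\end{proof}

\begin{theorem}\label{thm:sweep}
There is a constant $A'\ge1$, depending only on the class, $k$, $m$ and $A$, such that under \eqref{eq:small}, Algorithm~\ref{alg} is an $(A',A'\eta')$-estimator.
\end{theorem}
\begin{proof}
The states visited by \textsc{Path} form a killed Markov chain with the kernel $K:=\sum_iw_iQ_i$, whose mass is at most $\beta$. Let $D(z)$ be the increment of $\Sigma$ at $z$. Since $U=\sum_iw_i\zeta_i$, Proposition~\ref{prop:one} gives, uniformly in $z$,
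\[
\|D(z)\|_2=\OO(\delta),\qquad\E[D(z)]=e(z)-Ke(z)+\OO(\eta').
\]
The moves of the chain use runs that are independent of the increments, and the chain survives $t$ steps with probability at most $\beta^t$. Hence $\textsc{Path}(z)$ has an $L^2$-norm at most $C\delta\sum_t\beta^{t/2}$, a cost at most $C\Lambda\sum_t\beta^t$ and the mean
\[
\sum_{t\ge0}K^t\big(e-Ke+\OO(\eta')\big)(z)=e(z)+\OO(\eta').
\]
So $\E[\widehat U']=U-e+e+\OO(\eta')$ and, on $E_\star$, $\E[\widehat\xi']=\xi-Q_1e+Q_1e+\OO(\eta')$. The bounds on the errors and on the cost follow by addition.
\end{proof}

\subsection{Complexity analysis}

\begin{theorem}\label{thm:upper}
Let $\alpha,\beta\in(0,1)$.
\begin{enumerate}[\rm(i)]
\item For every modulus $\omega$ and every $\kappa>0$, $\Cost_\omega(\eps)=\OO(\eps^{-2-2\kappa})$ as $\eps\downarrow0$. More precisely, $W_J=\OO(4^{\kappa J})$.
\item For every $s\in(0,1]$,
\[
\limsup_{\eps\downarrow0}\frac{\ln(\eps^2\Cost_s(\eps))}{(\ln|\ln\eps|)^2}\le\frac1{\ln(1+s)}.
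\]
\end{enumerate}
\end{theorem}
\begin{proof}
By the definition of $W_J$, a $(2,\delta)$-estimator exists. Suppose that we have improved it to an $(A,\eta)$-estimator with $\eta\le\delta_{J'}/2$, where $J'>J$. For $J<j\le J'$, the average of $\lceil4A^2\delta^2/\delta_j^2\rceil$ runs has the accuracy $\delta_j$. Therefore
\begin{equation}\label{eq:gain}
W_{J'}\le8A^3S_J^2.
\end{equation}

(i) Take $m=2$. Let $A'$ and $c$ be the constants corresponding to $A=2$, and put $C_0:=(8A'^3)^{1/2}$. Choose an integer $G\ge1$ with $C_0\le(1-2^{-\kappa})2^{\kappa G}$, and then $r\le c$ with $4A'r\le2^{-G-1}$. For all $J$ beyond some $J_0$, the bandwidth $b=\delta/r$ satisfies $b\le c$ and $\omega(b)\le r^2$. Then \eqref{eq:small} holds and $\eta'\le4r\delta$ for $\eta=\delta$. One sweep and \eqref{eq:gain} give
\[
\sqrt{W_{J+G}}\le C_0\sum_{j=0}^J\sqrt{W_j},\qquad J\ge J_0.
\]
By Lemma~\ref{lem:tree}, there is $C_1$ with $\sqrt{W_j}\le C_12^{\kappa j}$ for $j<J_0+G$. By the choice of $G$, this bound extends to all $j$ by induction.

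(ii) Fix $q\in(1,1+s)$ and $\kappa>0$ with $(1-\kappa)(1+s)>q$. Take $m=\lceil2/\kappa\rceil$ and $b=\delta^{1-\kappa}$, so that $r=\delta^\kappa$. Since $(1-\kappa)s>\kappa$, for any given $c$ the condition \eqref{eq:small} holds when $J$ is large. As $br^m\le\delta^2\le b^{1+s}$, a sweep turns a bias $\eta$ into $\OO(\delta^\kappa\eta+b^{1+s})$.

We perform $m$ sweeps, keeping the same coarse estimators throughout. Their number does not depend on $J$. Hence for large $J$, we obtain an $(A,Cb^{1+s})$-estimator with $A$ and $C$ independent of $J$, and moreover $Cb^{1+s}\le\delta_{\lceil qJ\rceil}/2$. From \eqref{eq:gain} and $S_J\le(J+1)\sqrt{W_J}$, we get
\[
W_{\lceil qJ\rceil}\le CJ^2W_J,\qquad J\ge J_0 .
\]
Define $J_{i+1}:=\lceil qJ_i\rceil$, so that $q^i\le J_i\le Cq^i$. By Lemma~\ref{lem:tree},
\[
\ln W_{J_n}\le\ln W_{J_0}+\sum_{i<n}(2i\ln q+C)\le n^2\ln q+\OO(n).
\]
We have $J_n\ge\log_2(1/\eps)$ for some $n=\ln|\ln\eps|/\ln q+\OO(1)$. So the upper limit is at most $1/\ln q$, and it remains to let $q\uparrow1+s$.
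\end{proof}

\section{Lower bounds for the value-at-risk}
\label{sec:lower}

We now take the weights $(0,\beta,0)$ and construct models in which $|U(y)|$ is visible from the state, while the sign of $U(y)$ must be inferred from noisy copies carried by the next states.

Let $f_\star$ be the density of the sum of two independent uniform variables on $[-\alpha,1-\alpha]$ and $[-\bar\alpha/2,\bar\alpha/2]$. It is supported in $[-1,1]$, bounded by $1$ and $\bar\alpha^{-1}$-Lipschitz. It equals $1$ on $[-\bar\alpha/2,\bar\alpha/2]$, and its $\alpha$-quantile is $0$. Let $s\in[0,1]$. Given numbers $\lambda_h\ge1$, $h\ge0$, define intervals $I_h:=[\underline x_h,\overline x_h]$ by
\[
\overline x_0:=\bar\alpha/2,\qquad\underline x_h:=\mathrm e^{-\lambda_h}\,\overline x_h,\qquad\overline x_{h+1}:=\frac\beta6\,\underline x_h^{1+s}.
\]
With the tent density $\Psi(u):=(2-|4u-2|)^+$, put, for $0<x\le\overline x_{h+1}$,
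\[
\rho_{h,x}(t):=\frac x{\beta\lambda_ht}\,\Psi\Big(\frac{\ln(t/\underline x_h)}{\lambda_h}\Big)\quad\text{for }t\in I_h,\qquad\rho_{h,x}(t):=0\quad\text{otherwise}.
\]
Since $\Psi\le2$ and $|\Psi'|\le4$, we have
\begin{equation}\label{eq:rho}
\int_{I_h}\rho_{h,x}=\frac x\beta,\qquad t\rho_{h,x}(t)\le\frac{2x}{\beta\lambda_h},\qquad\rho_{h,x}\le\frac{\underline x_h^s}3,\qquad[\rho_{h,x}]_{\mathrm{Lip}}\le\underline x_h^{s-1}.
\end{equation}

The states are an absorbing state $\partial$, where the cash flow has the density $f_\star$, and the triples $(h,x,\sigma)$ with a height $h\ge0$, a magnitude $x\in(0,\overline x_{h+1}]$ and a sign $\sigma=\pm1$. A call at $(h,x,\sigma)$ draws $X$ from the density
\begin{equation}\label{eq:hard}
f(z)=f_\star(z)+\sigma\sgn(z)\rho_{h,x}(|z|).
\end{equation}
If $h\ge1$ and $|X|\in I_h$, it returns the cash flow $0$ and the state $(h-1,|X|,\sgn X)$. Otherwise, it returns the cash flow $X$ and the state $\partial$.

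\begin{lemma}\label{lem:member}
In this model, $U(\partial)=0$ and $U(h,x,\sigma)=\sigma x$. If $M\ge4/\bar\alpha$ and $\mu_p\ge1$ for all $p$, the model belongs to $\mathcal M_s$.
\end{lemma}
\begin{proof}
With the proposed $U$, the loss at $(h,x,\sigma)$ is $X$ in both cases. On $[-\underline x_h,\underline x_h]$, its distribution function is $z\mapsto\alpha+z-\sigma x/\beta$. As $x/\beta\le\underline x_h/6$, the VaR is $\sigma x/\beta$ and the density there is $1$. So \eqref{eq:U} holds, and it also holds at $\partial$.

The cash flows lie in $[-1,1]$. By \eqref{eq:rho}, $f\le4/3$ everywhere and $f\ge2/3$ within a distance $\bar\alpha/4$ of the VaR. For $s>0$, the increments of the last term in \eqref{eq:hard} over a distance $u$ are at most $\underline x_h^s\wedge(\underline x_h^{s-1}u)\le u^s$, and those of $f_\star$ are at most $u^s/\bar\alpha$.
\end{proof}

\subsection{Information analysis}

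Call an algorithm \emph{sign-blind} if it observes the cash flows, heights and magnitudes, but not the signs, and designates states by their order of appearance.

\begin{proposition}\label{prop:info}
Consider a sign-blind algorithm whose number $N$ of calls is bounded. Let $\PP_\pm$ be the law of its observations and auxiliary randomness when it starts at $(h,x,\pm1)$. Then the Kullback--Leibler divergence satisfies
\[
\KL(\PP_+\,\|\,\PP_-)\le\iota_h\,x^2\,\E_+[N],\qquad\text{where }\iota_h:=\frac{24}{\beta^2\underline x_0}\prod_{j=1}^h\Big(\frac8{\beta\lambda_j}\Big)^2.
\]
\end{proposition}
\begin{proof}
This is proved in Appendix~\ref{app:info}.
\end{proof}

\subsection{Complexity analysis}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $\alpha,\beta\in(0,1)$, $M\ge4/\bar\alpha$ and $\mu_p\ge1$ for all $p$.
\begin{enumerate}[\rm(i)]
\item For every $s\in(0,1]$,
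\[
\Cost_s(\eps)=\eps^{-2}\exp\Big(\big(1+\oo(1)\big)\frac{(\ln|\ln\eps|)^2}{\ln(1+s)}\Big)\qquad\text{as }\eps\downarrow0.
\]
\item There is $c>0$ such that $\Cost_0(\eps)\ge c\,\eps^{-2-\beta/12}$ for all small $\eps$.
\end{enumerate}
Both lower bounds already hold for the weights $(0,\beta,0)$ and cash flows in $[-1,1]$.
\end{theorem}
\begin{proof}
\textbf{\emph{Step 1. Hiding the signs.}}
Split $\{1,\dots,2H\}$ into a positive and a negative class of $H$ labels each. Replace the sign in each state by a label, drawn uniformly from the corresponding class whenever a state is generated. Every split gives a model in $\mathcal M_s$ with the same losses as before.

Now choose the split uniformly at random, and draw the initial label in the same way as the others. During $N<H$ calls, the labels can be coupled with labels drawn without replacement from their classes, except on an event of probability at most $(N+1)^2/H$. Without replacement, symmetry shows that each new label is uniform among the unused ones, conditionally on the past and on the new sign. The labels are then just auxiliary randomness. So up to this exceptional event, every algorithm is sign-blind.

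\step{Step 2. Reduction to a test.}
Let $n$ be the largest integer with $\overline x_{n+1}\ge4\eps$. Start an algorithm of accuracy $\eps$ and worst-case cost $\mathcal C$ at the height $n$ with the magnitude $4\eps$. Its output fails to have the sign of $U$ with probability at most $1/16$. It makes more than $16\mathcal C$ calls with probability at most $1/16$, and we stop it before it does. Taking $H$ large in Step~1, we obtain a sign-blind test with $N\le16\mathcal C$ whose two error probabilities are at most $1/4$. By Pinsker's inequality, $\KL(\PP_+\|\PP_-)\ge1/2$. Proposition~\ref{prop:info} yields
\begin{equation}\label{eq:lower}
\eps^2\Cost_s(\eps)\ge\frac1{512\,\iota_n}.
\end{equation}

\step{Step 3. Choice of the scales.}
Write $L_h:=\ln(1/\overline x_h)$, so that $L_0\ge1$ and $L_{h+1}=(1+s)(L_h+\lambda_h)+\ln(6/\beta)$.

For (i), fix $\kappa>0$, and take $\lambda_h=1+\kappa L_h$ and $q:=(1+\kappa)(1+s)$. Then $q^h\le L_h\le Cq^h$, and hence $n=\ln|\ln\eps|/\ln q+\OO(1)$. Moreover,
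\[
\ln(1/\iota_n)\ge\sum_{h=1}^n2h\ln q-\OO(n)=n^2\ln q-\OO(n).
\]
We insert this into \eqref{eq:lower} and let $\kappa\downarrow0$. Theorem~\ref{thm:upper}(ii) gives the matching upper bound.

For (ii), take $\lambda_h=8\mathrm e/\beta$. Then $\iota_n=\iota_0\mathrm e^{-2n}$ and $L_{h+1}-L_h\le(8\mathrm e+6/\mathrm e)/\beta\le24/\beta$. Thus $n\ge\beta|\ln\eps|/24-C$, and \eqref{eq:lower} concludes the proof.
\end{proof}

\section{Unbiased estimation of the expected shortfall}
\label{sec:es}

The overhead in Theorem~\ref{thm:main} disappears when $w_1=0$. The VaR must still be located at every step, but an error in it affects the ES only to second order.

\begin{theorem}\label{thm:es}
There is an algorithm that, for every model in $\mathcal M_\omega$ with $w_1=0$ and every $y$, returns an unbiased estimator of $U(y)$ whose variance and cost are bounded by constants depending only on the class. Averaging independent runs therefore reaches the accuracy $\eps$ at the cost $\OO(\eps^{-2})$.
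\end{theorem}
\begin{proof}
This is proved in Appendix~\ref{app:es}.
\end{proof}

\section{Conclusion}

Infinitely many layers of VaR leave the Monte Carlo exponent $2$ unchanged when the loss densities share a modulus of continuity, and can raise it when they do not. For H\"older densities, the logarithm of the remaining overhead is asymptotic to $(\ln|\ln\eps|)^2/\ln(1+s)$, whatever the discount factor and the confidence level. For the ES, there is no overhead.

These results concern the dependence on $\eps$. The constants inherit the size of the scenario tree of Lemma~\ref{lem:tree}, which is very large when $\beta$ is close to $1$, and we have not tested the scheme numerically. The optimal dependence on $\beta$ remains open, and so does the question of whether $\Cost_0(\eps)$ is polynomial in $\eps^{-1}$ for every $\beta$.

\appendix

\section{Proof of Lemma~\ref{lem:tree}}
\label{app:tree}

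Simulate a tree of depth $T$ with $n\ge2$ scenarios at each internal node. Give the value $0$ to the leaves, and apply \eqref{eq:U} backwards with the empirical laws. For $u>0$, call an internal node good if the empirical mean, VaR and ES of its $n$ \emph{exact} losses are within $u$ of their true values. Off $E_\star$, only the mean is concerned.

For every $p$, a node fails to be good with probability at most $C_{p,u}n^{-p}$, uniformly over the class. For the mean, this follows from Assumption~\ref{asp}(i) and the Marcinkiewicz--Zygmund inequality. For the VaR, it follows from Hoeffding's inequality, because the distribution function of the loss at $\xi\pm u$ differs from $\alpha$ by at least $\int_0^u(1/M-\omega(t))^+\mathrm dt>0$. The empirical ES is the value at the empirical VaR of the empirical version of $V$. That version is $(1-\alpha)^{-1}$-Lipschitz, and its value at $\xi$ is a sample mean with the expectation $\chi$. So this case reduces to the other two.

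If all the internal nodes are good, the Lipschitz property of the three functionals bounds the errors on $U$ and $\xi$ at the root by $u/(1-\beta)+\beta^{T-1}B$. There are at most $n^T$ internal nodes. We project the outputs onto $[-B,B]$, take $u$ small and $T$ large, and then take $p>T$ and $n$ large. This reaches any given accuracy at a finite cost.\qed

\section{Proof of Lemma~\ref{lem:refine}}
\label{app:refine}

Let $\Delta_j:=|X^j-X|$. Let $Z\ge0$ be independent of the scenario, with $\PP[Z>z]=1\wedge2^{2m+1}z^{-2m-2}$, so that $\E[Z^{2m+1}]<\infty$. By \eqref{eq:tail}, conditionally on the scenario, $\Delta_j$ is stochastically dominated by $\delta_jZ$. As $X$ has a density bounded by $M$, we get for every nondecreasing $\phi\ge0$ and every $t\ge0$ that
\begin{equation}\label{eq:dom}
\E\big[\phi(\Delta_j)\ind{|X-\theta|\le t+\Delta_j}\big]\le\E\big[\phi(\delta_jZ)\ind{|X-\theta|\le t+\delta_jZ}\big]\le2M\,\E[\phi(\delta_jZ)(t+\delta_jZ)].
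\end{equation}
Note also that $t_{j,\ell}\ge4(\delta_j\vee b)$ for $j\le\ell$.

\medskip\noindent(i) For $1\le j\le\ell$, $X^j$ is computed only if $|X^{j-1}-\theta|\le t_{j-1,\ell}$. By \eqref{eq:dom}, this has a probability at most $Ct_{j-1,\ell}$. Conditionally on the past, $X^j$ costs at most $CW_\ell4^j$. Since $v_\ell4^\ell\ge1$, the total cost is at most
\[
CW_\ell\Big(1+\sum_{j=1}^\ell t_{j-1,\ell}4^j\Big)\le CW_\ell v_\ell4^\ell\sum_{j=0}^\ell2^{-(\ell-j)/2}\le CW_\ell v_\ell4^\ell.
\]

\noindent(ii) On $\mathcal B_\ell\cap\{\nu_\ell=j\}$, both $|X-\theta|$ and $|X^j-\theta|$ are at most $2b+\Delta_j$. Hence $\Delta_j\ge t_{j,\ell}/2\ge2b$. By \eqref{eq:dom}, this event has a probability at most
\[
4M\delta_j\E\big[Z\ind{\delta_jZ\ge t_{j,\ell}/2}\big]\le C\delta_j\Big(\frac{\delta_j}{t_{j,\ell}}\Big)^{2m}\le C\delta_\ell\Big(\frac{\delta_\ell}{v_\ell}\Big)^{2m}2^{-(m-1)(\ell-j)}.
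\]
We sum over $j<\ell$.

\medskip\noindent(iii) The function $\psi$ is bounded, Lipschitz and constant on each of $(-\infty,-1]$ and $[1,\infty)$. On $\{\nu_\ell<\ell\}$, the difference therefore vanishes outside $\mathcal B_\ell$, and (ii) applies. On $\{\nu_\ell=\ell\}$, it is at most $C(1\wedge(\Delta_\ell/b))\ind{|X-\theta|\le b+\Delta_\ell}$. We conclude by \eqref{eq:dom}, since $1\wedge(\delta_\ell Z/b)\le(1+Z)\delta_\ell/v_\ell$ and $b+\delta_\ell Z\le(1+Z)v_\ell$.\qed

\section{Proof of Proposition~\ref{prop:one}}
\label{app:one}

We drop $y$ from the notation and assume $y\in E_\star$ until the last step. We take $c\le1/A$, so that $\eta\le A\delta\le b$. By \eqref{eq:small}, $b\,\omega(b)\le\delta$. Define $f_b$ and the probability measures $P_1$, $P_2$ on $E$ by
\[
f_b:=\frac1b\E\Big[k\Big(\frac{\xi-X}b\Big)\Big],\qquad P_1\varphi:=\frac1{bf_b}\E\Big[k\Big(\frac{\xi-X}b\Big)\varphi(Y)\Big],\qquad P_2\varphi:=\E[\varphi(Y)\,|\,X>\xi].
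\]
We have $|f_b-f(\xi)|\le\omega(b)$. Hence $1/(2M)\le f_b\le M$ if $c\le1/(2M)$. Since $f\le M$, we also have
\begin{equation}\label{eq:shift}
\E\Big[\Big|k\Big(\frac{\theta-X}b\Big)-k\Big(\frac{\xi-X}b\Big)\Big|\Big]\le M\|k'\|_{L^1}|\theta-\xi|,\qquad\theta\in\R.
\end{equation}

\step{Step 1. Variance and cost of $\widehat F(\theta)$.}
Fix $\theta\in\R$. By Lemma~\ref{lem:refine}, $G_\ell-G_{\ell-1}$ has a second moment at most $C\delta_\ell^2/v_\ell$ and a cost at most $Cv_\ell W_\ell\delta_\ell^{-2}$. By \eqref{eq:alloc}, the sum over $\ell$ in $\widehat F(\theta)$ has the variance $\OO(\delta^2)$ and the cost $\OO(\Lambda)$.

If $|\widehat X^J-\theta|<b$, then $\nu_J=J$ and $|X-\theta|\le b+\Delta_J$. By \eqref{eq:dom}, this has the probability $\OO(b)$. One copy of $\Gamma$ thus costs $\OO(bW_J\delta^{-2}+b\Lambda)=\OO(b\Lambda)$. On this event, given the scenario and the $X^j$, the factors in each product are independent with second moments at most $(\Delta_J+A\delta)^2/b^2$. So by \eqref{eq:dom},
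\[
\E[\Gamma^2]\le C\sum_{i=1}^{m-1}\E\Big[\Big(\frac{\Delta_J+A\delta}b\Big)^{2i}\ind{|X-\theta|\le b+\Delta_J}\Big]\le Cbr^2.
\]
Hence $\langle\Gamma\rangle_{1/b}$, and therefore $\widehat F(\theta)$, has the variance $\OO(\delta^2)$ and the cost $\OO(\Lambda)$.

\step{Step 2. Mean of $\widehat F(\theta)$.}
By telescoping, this mean is $\E[G_J+\Gamma]$. Put $a:=(\theta-\widehat X^J)/b$ and $\bar a:=(\theta-X+e(Y))/b$. Given the scenario and the $X^j$, the mean of $G_J+\Gamma$ is
\[
\sum_{i=0}^{m-1}\frac{g^{(i)}(a)}{i!}(\bar a-a)^i.
\]
This equals $g(\bar a)$ unless the segment from $a$ to $\bar a$ meets $(-1,1)$. In that case, as $|e|\le b$, the segment from $X$ to $\widehat X^J$ meets $[\theta-2b,\theta+2b]$. If $\nu_J<J$, then $\mathcal B_J$ occurs, the sum reduces to $g(a)$ and the error is at most $1$. If $\nu_J=J$, then $|X-\theta|\le2b+\Delta_J$ and the error is at most $C((\Delta_J+A\delta)/b)^m$. By Lemma~\ref{lem:refine}(ii) and \eqref{eq:dom},
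\begin{equation}\label{eq:meanF}
\E[\widehat F(\theta)]=\bar\Phi(\theta)+\OO(br^m),\qquad\text{where }\bar\Phi(\theta):=\E\Big[g\Big(\frac{\theta-X+e(Y)}b\Big)\Big].
\end{equation}

\step{Step 3. Linearisation.}
Let $F$ be the distribution function of $X$ and
\[
\Phi(\theta):=\E\Big[g\Big(\frac{\theta-X}b\Big)\Big]=\int k(z)F(\theta-bz)\,\mathrm dz.
\]
By the concavity of $\omega$, $|F(\xi+u)-\alpha-f(\xi)u|\le|u|\,\omega(|u|)\le\omega(b)(|u|+u^2/b)$. Since $k$ is even,
\begin{equation}\label{eq:Phi}
|\Phi(\theta)-\alpha-f(\xi)(\theta-\xi)|\le C\omega(b)\big(b+(\theta-\xi)^2/b\big).
\end{equation}
Next, expand $g$ to first order in $e(Y)/b$. The remainder is at most $C(\eta/b)^2\ind{|X-\theta|\le2b}$. Together with \eqref{eq:shift}, this gives
\begin{equation}\label{eq:barPhi}
|\bar\Phi(\theta)-\Phi(\theta)-f_bP_1e|\le C\eta\,(\eta+|\theta-\xi|)/b.
\end{equation}
Now take $\theta=\widehat\xi$ and put $d:=\xi-\E[\widehat\xi]$, so that $|d|\le\eta$ and $|(f_b-f(\xi))d|\le b\,\omega(b)$. As $\|\widehat\xi-\xi\|_2\le A\delta$, \eqref{eq:meanF}--\eqref{eq:barPhi} yield
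\begin{equation}\label{eq:lin}
\E[\widehat F(\widehat\xi)]-\alpha=f_b(P_1e-d)+\OO(\eta').
\end{equation}
Moreover, $\Phi(\theta-\eta)\le\bar\Phi(\theta)\le\Phi(\theta+\eta)$, the function $\Phi$ is $M$-Lipschitz, and $|\Phi(\xi)-\alpha|\le C\delta$ by \eqref{eq:Phi}. So $|\bar\Phi(\theta)-\alpha|\le C(\delta+|\theta-\xi|)$. With Step~1 and \eqref{eq:meanF}, we get
\begin{equation}\label{eq:L2F}
\|\widehat F(\widehat\xi)-\alpha\|_2=\OO(\delta).
\end{equation}

\step{Step 4. Study of sampler 1.}
Condition on its threshold $\theta=\xi^J$. Let $\pi$ be the subprobability law of $Y$ in one trial on the event of acceptance, and let $p$ be its mass. By Lemma~\ref{lem:refine}(iii) and \eqref{eq:shift}, the total variation norm of $\pi-bf_bP_1$ is at most $b\gamma$, where $\gamma:=C(\delta+|\theta-\xi|)/b$ satisfies $\|\gamma\|_2=\OO(r)$.

On the event $\{\gamma\le1/(4M)\}$, we have $p\ge b/(4M)$. All the $1/\delta$ trials then fail with a probability at most $\mathrm e^{-1/(4Mr)}=\OO(r)$, and otherwise the output has the law $\pi/p$, which is within $\OO(\gamma)$ of $P_1$. Also,
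\[
\E[b\tau\,|\,\theta]=\frac bp\big(1-(1-p)^{1/\delta}\big)=\frac1{f_b}+\OO(\gamma+r),\qquad\E[(b\tau)^2\,|\,\theta]\le\frac{2b^2}{p^2}\le C.
\]
The complementary event has the probability $\OO(r^2)$, and $b\tau\le1/r$ always holds. Consequently,
\begin{equation}\label{eq:tau}
\E[b\tau]=f_b^{-1}+\OO(r),\qquad\|b\tau\|_2=\OO(1),\qquad\|Q_1-P_1\|_{\mathrm{TV}}=\OO(r).
\end{equation}
By Wald's identity and Lemma~\ref{lem:refine}(i), the sampler costs at most $CW_J\delta^{-2}(1+\E[b\tau])=\OO(\Lambda)$.

\step{Step 5. Study of $T_1$.}
The variable $\tau$ is independent of $(\widehat\xi,\widehat F(\widehat\xi))$. So \eqref{eq:L2F} and \eqref{eq:tau} give $\|T_1-\xi\|_2=\OO(\delta)$. By \eqref{eq:lin}, \eqref{eq:tau} and $r\eta\le\eta'$,
\[
\E[T_1]=\xi-d-\big(f_b^{-1}+\OO(r)\big)\big(f_b(P_1e-d)+\OO(\eta')\big)=\xi-Q_1e+\OO(\eta').
\]
The cost was bounded in Steps~1 and~4.

\step{Step 6. Study of $T_2$ and sampler 2.}
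Given $\theta$, the quantity averaged at the level $\ell$ of $T_2$ has the variance $\OO(\delta_\ell^2)$ and the cost $\OO(W_\ell\delta_\ell^{-2})$. For $\ell=0$, this uses $\|X^0\|_2\le C$. The last term has the second moment $\OO(\delta^2)$ and calls $\widehat U$ once. By \eqref{eq:alloc}, $T_2$ has the conditional variance $\OO(\delta^2)$ and the cost $\OO(\Lambda)$. By telescoping,
\[
\E[T_2\,|\,\theta]=\theta+\frac1{1-\alpha}\E\big[\ind{X^J>\theta}(X-\theta-e(Y))\,\big|\,\theta\big].
\]
If $\ind{X^J>\theta}\ne\ind{X>\theta}$, then $|X-\theta|\le\Delta_J$. So for every fixed $\theta$, \eqref{eq:dom} gives
\begin{equation}\label{eq:hinge}
\begin{gathered}
\E[\ind{X^J>\theta}(X-\theta)]=\E[(X-\theta)^+]+\OO(\delta^2),\\
\E[|\ind{X^J>\theta}-\ind{X>\xi}|]\le C(\delta+|\theta-\xi|).
\end{gathered}
\end{equation}
Hence $\E[T_2\,|\,\theta]=V(\theta)-P_2e+\OO(\delta^2+\delta|\theta-\xi|)$. As $V'$ and $V''$ are bounded and $V'(\xi)=0$,
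\begin{equation}\label{eq:V}
0\le V(\theta)-\chi\le C(|\theta-\xi|\wedge|\theta-\xi|^2).
\end{equation}
It follows that $\|T_2-\chi\|_2=\OO(\delta)$ and $\E[T_2]=\chi-P_2e+\OO(\delta^2)$.

By \eqref{eq:hinge}, the acceptance event in one trial of sampler~2 differs from $\{X>\xi\}$ by an event of probability $\OO(\delta)$. For small $c$, the sampler therefore needs $\OO(1)$ trials on average and costs $\OO(\Lambda)$. Moreover, $\|Q_2-P_2\|_{\mathrm{TV}}=\OO(\delta)$, so that $P_2e=Q_2e+\OO(\delta^2)$.

\step{Step 7. Study of $T_0$.}
The variance and the cost are bounded as in Step~6, without any use of a density, and $\E[T_0]=\E[X]-Q_0e$ exactly.\qed

\section{Proof of Proposition~\ref{prop:info}}
\label{app:info}

An algorithm can simulate the calls at $\partial$ by itself, so we assume that it makes none. Write $\rho:=\rho_{h,x}\le1/3$. We argue by induction on $h$.

\step{Step 1. Case $h=0$.}
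Each call returns a sample from \eqref{eq:hard}. The divergence of one sample is at most the $\chi^2$-divergence, which by \eqref{eq:rho} is at most $2\int_{I_0}\frac32(2\rho)^2\le\iota_0x^2$. The chain rule gives the claim.

\step{Step 2. The likelihood ratio for $h\ge1$.}
Under \eqref{eq:hard}, the law of what a sign-blind algorithm sees in one call does not depend on $\sigma$. Given that the call creates a state of magnitude $t\in I_h$, the sign of that state equals $\sigma$ with probability $(1+\rho(t))/2$.

Let $\Omega_i$ collect the outcome of the $i$th call at the initial state and the outcomes of all the calls that could be made at the resulting state and its descendants. We generate the $\Omega_i$ in advance. They are i.i.d.\ given $\sigma$. Suppose that the $i$th call is made and creates a state of magnitude $t_i$. Let $\mathcal L_i^\pm$ be the likelihood of the observations eventually gathered at this state and its descendants, given that its sign is $\pm1$, and put $u_i:=(\mathcal L_i^+-\mathcal L_i^-)/(\mathcal L_i^++\mathcal L_i^-)$. Given $\sigma$, these observations have the likelihood $\frac12(\mathcal L_i^++\mathcal L_i^-)(1+\sigma\rho(t_i)u_i)$. The choices of the algorithm contribute the same factor under both signs. Therefore
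\begin{equation}\label{eq:llr}
\KL(\PP_+\,\|\,\PP_-)=\sum_i\E_+\Big[\ln\frac{1+\rho(t_i)u_i}{1-\rho(t_i)u_i}\Big],
\end{equation}
where the logarithm is read as $0$ if the $i$th call is not made or leads to $\partial$. The sum is finite because $N$ is bounded.

\step{Step 3. Contribution of one subtree.}
Fix $i$, and let $N_i$ be the number of calls made at the $i$th created state and its descendants. Let $\mathcal G$ be generated by the auxiliary randomness, the $\Omega_j$ with $j\ne i$, and the visible outcome of the $i$th call. Whether that call is made is determined by $\mathcal G$. Suppose that it is made and creates a state.

Given $\mathcal G$, the algorithm acts as a deterministic sign-blind algorithm started at the height $h-1$ with the magnitude $t_i$. Let $\mathbb Q_\pm$ be the laws of its observations under the two signs, and put $\bar{\mathbb Q}:=\frac12(\mathbb Q_++\mathbb Q_-)$. Then $\mathrm d\mathbb Q_\pm=(1\pm u_i)\,\mathrm d\bar{\mathbb Q}$. Under $\PP_+$, these observations have the conditional law
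\[
(1+\rho(t_i)u_i)\,\bar{\mathbb Q}=\tfrac{1+\rho(t_i)}2\,\mathbb Q_++\tfrac{1-\rho(t_i)}2\,\mathbb Q_-\ge\tfrac12\,\mathbb Q_+ .
\]
The conditional mean of the $i$th logarithm in \eqref{eq:llr} is thus the divergence between the two laws $(1\pm\rho(t_i)u_i)\bar{\mathbb Q}$. It is at most their $\chi^2$-divergence, and hence at most $8\rho(t_i)^2\int u_i^2\,\mathrm d\bar{\mathbb Q}$. Since the squared Hellinger distance is bounded by the divergence, the induction hypothesis gives
\[
\int u_i^2\,\mathrm d\bar{\mathbb Q}\le\int\big(\sqrt{1+u_i}-\sqrt{1-u_i}\big)^2\mathrm d\bar{\mathbb Q}\le\KL(\mathbb Q_+\,\|\,\mathbb Q_-)\le2\iota_{h-1}t_i^2\,\E_+[N_i\,|\,\mathcal G].
\]
By \eqref{eq:rho}, $16\rho(t_i)^2t_i^2\,\iota_{h-1}\le\iota_hx^2$. So the $i$th term of \eqref{eq:llr} is at most $\iota_hx^2\E_+[N_i]$, and $\sum_iN_i\le N$ completes the induction.\qed

\section{Proof of Theorem~\ref{thm:es}}
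\label{app:es}

We use the coarse estimators $(U^j,\xi^j)$ for all $j\ge0$, with $m=2$.

\step{Step 1. A series for the ES.}
Fix $y\in E_\star$ and $\ell\ge1$. Draw independently $\theta=\xi^\ell(y)$, $\theta'=\xi^{\ell-1}(y)$ and a scenario, and set $I:=\ind{X^\ell>\theta}$ and $I':=\ind{X^{\ell-1}>\theta'}$. By \eqref{eq:hinge} and \eqref{eq:V}, which do not involve the bandwidth,
\[
\chi_\ell:=\E\Big[\theta+\frac{I(X-\theta)}{1-\alpha}\Big]=\chi+\OO(\delta_\ell^2),\qquad\E[I]=1-\alpha+\OO(\delta_\ell).
\]
With new scenarios, let
\[
\widehat p:=\sum_{j=0}^{\ell-1}\big\langle\ind{X^j>\theta'}-\ind{X^{j-1}>\theta'}\big\rangle_{4^{\ell-j}}.
\]
Given $\theta'$, this has the mean $\E[I'\,|\,\theta']=1-\alpha+\OO(\delta_\ell+|\theta'-\xi|)$. By \eqref{eq:dom}, its conditional variance is at most $C\sum_{j<\ell}\delta_j4^{j-\ell}\le C\delta_\ell$. Define
\[
\Xi_\ell:=(\theta-\theta')\Big(1-\frac{\widehat p}{1-\alpha}\Big)+\frac{I-I'}{1-\alpha}\big(R+U(Y)-\theta\big).
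\]
Replacing $\widehat p$ by $I'$ does not change the mean, and shows that $\E[\Xi_\ell]=\chi_\ell-\chi_{\ell-1}$.

The first term of $\Xi_\ell$ has the second moment $\OO(\delta_\ell^3)$ by \eqref{eq:tail}. If $I\ne I'$, then $|X-\xi|\le\Theta$ and $|X-\theta|\le2\Theta$, where $\Theta:=\Delta_\ell+\Delta_{\ell-1}+|\theta-\xi|+|\theta'-\xi|$. Given the scenario, $\Theta$ exceeds $z\delta_\ell$ with probability at most $Cz^{-6}$. The argument for \eqref{eq:dom} therefore gives
\begin{equation}\label{eq:Xi}
\PP[I\ne I']\le C\delta_\ell,\qquad\E[\Xi_\ell^2]\le C\delta_\ell^3.
\end{equation}
Apart from $U(Y)$, the ingredients of $\Xi_\ell$ cost $\OO(\ell W_\ell4^\ell)=\OO(\delta_\ell^{-9/4})$ by Theorem~\ref{thm:upper}(i).

\step{Step 2. An ideal estimator.}
Fix an integer $L\ge1$. Draw $\theta=\xi^L(y)$ and an independent bounded integer $N$ with the mean $1/(1-\alpha)$. From $N$ scenarios, form
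\[
\Xi_{\mathrm{base}}:=\theta+\sum_{i=1}^N\ind{X^L_i>\theta}\big(R_i+U(Y_i)-\theta\big),
\]
whose mean is $\chi_L$. Let $B_\ell$, $\ell>L$, be independent Bernoulli variables with the means $p_\ell:=\delta_\ell^{5/2}$. Define $\mathcal Z_1(y)$ to be $R+U(Y)$ with probability $w_0(y)$, to be
\[
\Xi_{\mathrm{base}}+\sum_{\ell>L}\frac{B_\ell}{p_\ell}\,\Xi_\ell
\]
with probability $w_2(y)$, and to be $0$ otherwise. The levels are independent, and $\Xi_\ell$ is formed only if $B_\ell=1$. The terms of the series have summable means and, by \eqref{eq:Xi}, variances $\OO(\delta_\ell^{1/2})$. So $\E[\mathcal Z_1(y)]=U(y)$, and the variance of $\mathcal Z_1(y)$ is at most a constant $C_L$. Apart from the values of $U$, its cost is also at most $C_L$, because $\sum_\ell p_\ell\delta_\ell^{-9/4}<\infty$.

\step{Step 3. Closing the recursion.}
The estimator $\mathcal Z(y)$ is obtained from $\mathcal Z_1(y)$ by replacing each value of $U$ that has a nonzero coefficient. In the mean branch and in $\Xi_{\mathrm{base}}$, we use one recursive run of $\mathcal Z$. In $\Xi_\ell$, we use the average of $4^\ell$ recursive runs. Let $\mathcal N$ be the number of these direct recursive runs, and let $a_1,\dots,a_{\mathcal N}$ be their coefficients in the output. By Step~1, with $C$ independent of $L$,
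\begin{align*}
\E[\mathcal N]&\le w_0+w_2\Big(1+C\delta_L+C\sum_{\ell>L}p_\ell\,\delta_\ell\,4^\ell\Big)\le\beta(1+C\delta_L^{1/2}),\\
\E\Big[\sum_{i\le\mathcal N}a_i^2\Big]&\le w_0+w_2\Big(1+C\delta_L+C\sum_{\ell>L}p_\ell^{-1}\delta_\ell\,4^{-\ell}\Big)\le\beta(1+C\delta_L^{1/2}).
\end{align*}
Choose $L$ so that the right-hand side is some $\beta'<1$. The expected number of runs at the recursion depth $n$ is then at most $\beta'^n$. So the recursion terminates almost surely and costs at most $C_L/(1-\beta')$.

Let $\mathcal Z_n$ be the variant in which the runs at the depth $n$ return the exact value of $U$. Condition on everything drawn at the depth $0$. By induction, $\mathcal Z_n$ is unbiased, and the supremum $s_n$ of its variance over the states satisfies $s_n\le C_L+\beta's_{n-1}$ with $s_0=0$. Thus $s_n\le C_L/(1-\beta')$. Since $\mathcal Z_n(y)=\mathcal Z(y)$ for all large $n$ almost surely, uniform integrability and Fatou's lemma show that $\mathcal Z(y)$ has the mean $U(y)$ and a variance at most $C_L/(1-\beta')$.\qed

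\end{document}
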